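# A NONEXPANDING AUTOMATON FOR STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study time-varying probabilistic automata that store $K$ randomly generated points and keep no record of the observed losses. The points can be tested and copied, but not inspected. Two points suffice for convergence with probability one to the essential infimum of the expected loss whenever the upper tails of the noise are uniformly integrable. One point does not suffice. For losses in $[-1,1]$ and fixed $K\ge2$, the smallest worst-case expected error after $n$ observations is of exact order $\log(1/p)/(\log n)^{K-1}$. Here the error is measured from the $p$-quantile of the expected loss, with $n^{-1/(16K)}\le p\le1/4$. If the losses only have a uniformly bounded moment of order $t>1$, one additional point gives an upper bound of the same order.

## 1. PROBLEM FORMULATION

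A random environment assigns an unknown distribution $F_x$ on the real line to each point $x$ of a search domain $B$. When $x$ is applied, a loss $Y$ is observed with distribution $F_x$ and finite mean
$$Q(x)=E_x\{Y\}.\tag{1}$$
An automaton obtains points from a random generator and makes one observation per step. After $n$ steps it proposes a basepoint $X_n$, for which $Q(X_n)$ should be nearly minimal.

Devroye [1, theorems 2 and 3] proved that $Q(X_n)$ can be driven in probability to the essential infimum of $Q$, provided that this infimum is finite and the noise has a uniformly bounded moment of order $t>1$. His automaton stores every point it has generated, together with an average, a count and a birth date. His conditions balance the growth of this memory against the accuracy of its entries.

We ask how much of this memory is needed, and what accuracy a given amount of memory can deliver. We show that all the averages, counts and dates can be discarded, and all but two of the points. At the same time, the convergence holds with probability one, under a weaker condition on the noise. We then show that for bounded losses each additional stored point improves the best worst-case accuracy by a factor of exact order $\log n$. As in [1], the rules of the automaton may depend on $n$; the clock, which contains no information about the environment, is not counted as memory.

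## 2. A GENERAL SETTING

Let $B$ be a closed subset of a Euclidean space and let $F_x$ depend measurably on $x$. Given the past and the current input $x$, the loss has distribution $F_x$. The generator supplies independent copies of a random point $X$ with distribution $G$. Put
$$q_{\min}=\operatorname{ess\,inf}Q(X),\qquad q_p=\inf\{c:P\{Q(X)\le c\}\ge p\}\quad(0<p<1).\tag{2}$$
We allow $q_{\min}=-\infty$. Nearly optimal points can be arbitrarily rare, so bounds that are uniform over environments will refer to $q_p$. Logarithms are natural, and $u^{\pm}=\max(\pm u,0)$.

Three classes of environments will be considered.

(i) The environment is in $\mathcal U$ if
$$\omega(a)=\sup_{x\in B}E_x\{(Y-Q(x)-a)^+\}\to0\quad\text{as }a\to\infty.\tag{3}$$

(ii) It is in $\mathcal H_{t,L}$, where $t>1$, if $\sup_xE_x\{|Y|^t\}\le L$.

(iii) It is in $\mathcal B$ if all losses lie in $[-1,1]$.

If $E_x\{|Y-Q(x)|^t\}\le L$ for all $x$, then $\omega(a)\le La^{1-t}$. Hence $\mathcal U$ contains every environment covered by theorems 2 and 3 of [1]. Those among them with bounded $Q$ belong to some $\mathcal H_{t,L}$.

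A **$K$-cell automaton** has $K$ cells, each holding one point. Initially these are independent draws from $G$. At step $n$ the automaton selects a cell, applies its point $X'_n$ and observes the loss $Y_n$. It then rewrites its cells simultaneously. Each cell receives either the old content of some cell or one of $K$ new draws from $G$.

The selection may depend only on $n$ and on private random numbers, which are independent of the generator and the environment. The rewriting may depend in addition on $Y_n$. In particular, the rules never read the coordinates of a point, whose digits could otherwise serve as unlimited storage. The basepoint $X_n$ is the content of cell 1 after step $n$.

Convergence with probability one is known for search methods that keep running averages, such as [3]. With unrestricted memory, the theory of infinitely many-armed bandits gives much faster rates than those below [4], [5]. The methods of [2], [6] and [7] retain boundedly many points, but they also retain averages or counters of unbounded size. Cover [8] showed that runs of outcomes and a clock can replace such statistics for two Bernoulli strategies. The stochastic ruler and stochastic comparison methods [9–11] accept a candidate after a run of wins, and our procedure for $K=2$ is of this type. Learning by copying in a large population, with finitely many strategies, is studied in [12].

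The closest quantitative results concern the coin problem. Brody and Verbin [13] and Steinberger [14] showed that the smallest bias detectable from $n$ tosses by a time-varying machine with a fixed number $w\ge3$ of states is of order $(\log n)^{-(w-2)}$. Cohen, Ganor and Raz [15] extended the lower bound to the dependent sources of Santha and Vazirani [16]. Even with only two kinds of points, $K$ cells have $2^K$ configurations, so these results lead to the exponent $2^K-2$ in our lower bound. We show that the correct exponent is $K-1$, and we also find the dependence on $p$.

We borrow three ideas from this literature. Our nested run tests adapt the amplifiers of [17] and [13]. Our lower bound cuts the computation at randomly revealed steps that lose information, as in [13], [14]. Lemma 5 is a multiplicative counterpart of the weight bound for regular branching programs in [18]. The proofs do not depend on any of the cited results.

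## 3. DESCRIPTION OF THE AUTOMATON

We give two procedures, which differ mainly in how they compare two points. Procedure A1 requires $K\ge2$ and has depth $d=K-1$. Procedure A2 requires $K\ge3$ and has depth $d=K-2$.

A step is called *idle* if it applies cell 1 and ignores the loss. Instructions that need no observation are carried out as part of the rewriting that ends the preceding step.

**(i) Stages.** Stage $k$ consists of the steps $2^k<n\le2^{k+1}$. All steps before stage $16K$ are idle. In stage $k\ge16K$ put
$$s=\frac{k}{8K}\ge2,\qquad\alpha=e^{-s},\qquad\theta_0=\frac\alpha2,$$
$$R_i=\left\lceil\frac{s}{\theta_{i-1}}\right\rceil,\quad\theta_i=(1-\theta_{i-1})^{R_i}\quad(1\le i\le d),\qquad N=\left\lceil\frac{k}{\theta_d}\right\rceil.\tag{4}$$
Each loss $Y$ is replaced by $Z=\max(-T,\min(Y,T))$. For A1, $T=T_k\ge1$ is chosen by the designer. For A2, $T=e^s$.

**(ii) Trials for A1.** A trial on cells $j,j+1$ takes one step, which is idle with probability $1-\alpha$. Otherwise a fair coin selects one of the two cells, and its point is applied. Cell $j$ is then copied into cell $j+1$ with probability $(1-Z/T)/2$ if cell $j$ was selected, and with probability $(1+Z/T)/2$ if cell $j+1$ was selected.

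**(iii) Trials for A2.** A fair coin selects cell $j$ or $j+1$, and its point is copied into cell $K$. There follow $J=\lceil T/\alpha\rceil$ steps, each idle with probability $1-\alpha$. In a step that is not idle, a fair coin selects cell $j$ or $j+1$, and its point is applied. With probability $|Z|/T$, cell $K$ is then overwritten: by the selected cell if $Z<0$, and by the other of the two cells if $Z>0$. After the $J$ steps, cell $K$ is copied into cell $j+1$ with probability $\alpha$.

**(iv) Duels.** A duel of order $i$ on cells $j,j+1$ repeats the following operation $R_i$ times:

- If $i=1$, perform a trial on cells $j,j+1$.
- If $i>1$, copy cell $j$ into cell $j+2$ and perform a duel of order $i-1$ on cells $j+1,j+2$.

The duel ends by copying cell $j+1$ into cell $j$.

**(v) Rounds.** A round puts a new draw from $G$ into cell 2 and performs a duel of order $d$ on cells 1, 2. A stage consists of $N$ rounds, followed by idle steps. Lemma 1 shows that the rounds fit into the stage.

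The duels use cells $1,\dots,d+1$, so both procedures use $K$ cells. The length of a duel does not depend on the observations. Consequently the current instruction is a function of $n$, and no loop counter has to be stored.

The points initially in cells $j$ and $j+1$ will be called the *holder* and the *challenger*. A defeated challenger is overwritten by the holder, after which the rest of the duel changes neither cell. This is why the automaton need not remember who has won.

## 4. CONVERGENCE OF THE PROCEDURE

Let $M_n$ be the conditional expectation of $Q(X'_n)$ given the history up to the end of step $n-1$. Following [1], we call an automaton optimal if $E\{M_n\}\to q_{\min}$.

**Theorem 1 (procedure A1):** *Let $K\ge2$, and let $\{T_k\}$ be nondecreasing with*
$$T_k\to\infty,\qquad T_k\log k\,/\,k^{K-1}\to0.\tag{5}$$
*For every $G$ and every environment in $\mathcal U$,*
$$Q(X_n)\to q_{\min}\quad\text{with probability one,}$$
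*and $Q(X'_n)\to q_{\min}$ in probability. If $Q$ is also bounded, then $M_n\to q_{\min}$ with probability one and in $L_r$ for every $r>0$, so that the automaton is optimal.*

**Theorem 2 (rates):** *There are constants $C$ and $n_0$ such that the following bounds hold for every $G$, every $n\ge n_0$ and all $p$ with $n^{-1/(16K)}\le p\le1/4$.*

*(i) For procedure A1 with $K\ge2$ and $T_k=1$, in every environment in $\mathcal B$,*
$$E\{(Q(X_n)-q_p)^+\}\le C\,\frac{\log(1/p)}{(\log n)^{K-1}}.\tag{6}$$

*(ii) For procedure A2 with $K\ge3$, in every environment in $\mathcal H_{t,L}$,*
$$E\{(Q(X_n)-q_p)^+\}\le C\,\frac{\log(1/p)}{(\log n)^{K-2}}.\tag{7}$$

*The constants depend only on $K$ in (i), and only on $K,t,L$ in (ii).*

**Theorem 3 (lower bound):** *Let $K\ge1$, $n\ge\max(4,K)$ and $1/n\le p\le1/4$, with $p=1/4$ if $K=1$. Put*
$$C_K=1152(K+2)^K,\qquad\varepsilon=\frac{\log(1/p)}{16\,(C_K\log n)^{K-1}}.\tag{8}$$
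*Let $G$ be uniform on $B=[0,1]$. Consider the environment with losses $\pm1$ in which $Q=-\varepsilon$ on $[0,p]$ and $Q=\varepsilon$ elsewhere. Then $q_p=q_{\min}=-\varepsilon$, and every $K$-cell automaton satisfies*
$$P\{Q(X_n)=q_p+2\varepsilon\}\ge1/4.\tag{9}$$

All three theorems are proved in the appendix. For fixed $K\ge2$, (6) and (9) give
$$\inf_{K\text{-cell automata}}\ \sup_{G,\ \mathcal B}\ E\{(Q(X_n)-q_p)^+\}\ \asymp\ \frac{\log(1/p)}{(\log n)^{K-1}}\tag{10}$$
for large $n$, uniformly in $n^{-1/(16K)}\le p\le1/4$. The lower bound applies even to automata designed for one particular pair $n,p$. The upper bound is attained by a single automaton for all such pairs.

For $K=1$, the environment of theorem 3 does not depend on $n$. No one-cell automaton converges in it, even in probability. Thus two is the smallest number of cells for which theorem 1 can hold. For $K\ge2$ the environment depends on $n$, so (10) is a worst-case statement and does not exclude faster convergence in a fixed environment.

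As an example of (5), take $K=2$ and $T_k=\sqrt k$. This one automaton converges throughout $\mathcal U$, without knowledge of any moment of the noise. As an example of (6), suppose that the environment is in $\mathcal B$ and that $P\{Q(X)\le q_{\min}+u\}\ge u^\gamma$ for some $\gamma>0$ and all small $u$. With $T_k=1$ and $p=(\log n)^{-\gamma(K-1)}$ we obtain
$$E\{Q(X_n)\}-q_{\min}=O\big(\log\log n/(\log n)^{K-1}\big).$$

## 5. CONCLUSION

The convergence established in [1] does not require an expanding memory. Two points and a clock give a stronger mode of convergence in a larger class of environments.

What additional memory provides is accuracy, and (10) gives the exact order of this trade-off for cell automata with bounded losses. The explicit constant in (8) also shows when expansion becomes unavoidable. A worst-case error of at most $n^{-\gamma}$ at $p=1/4$ forces $(K-1)\log(C_K\log n)\ge\gamma\log n-O(1)$. The number of cells must then be at least a constant multiple of $(\log n/\log\log n)^{1/2}$.

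Two questions remain open. For $\mathcal H_{t,L}$ with $L\ge1$ and $K\ge3$, theorems 2 and 3 place the best exponent between $K-2$ and $K-1$, but do not determine it. We have also not determined the exponent for automata that have finitely many internal states in addition to their cells.

## 6. APPENDIX

Lemmas 1–4 concern a fixed stage $k\ge16K$. We write $z(x)=E_x\{Z\}$ and $\theta=\theta_d$. For A1 put $\sigma=2T$. For A2 assume that $\sup_xE_x\{|Y|\}\le H$, and put $\sigma=2(1+H)$.

**Lemma 1:** *We have $e^{-2s}\le\theta_i\le e^{-s}$ for $0\le i\le d$, and the $N$ rounds take at most $2^k$ steps.*

**Proof:** The bounds hold for $i=0$. If they hold for $i-1$, then, since $s\ge2$,
$$s\le R_i\theta_{i-1}\le-\log\theta_i\le\frac{s+\theta_{i-1}}{1-\theta_{i-1}}\le2s.$$
It follows that $R_i\le e^{3s}$ and $N\le(k+1)e^{2s}$. For A2 we also have $J\le e^{3s}$. With either procedure a round takes at most $e^{3s(K-1)}$ steps. The total is at most $(k+1)e^{3k/8}$, which is less than $2^k$ for $k\ge32$. QED

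**Lemma 2:** *A trial with holder $a$ and challenger $b$ overwrites the challenger by the holder with probability $\theta_0(1-D(a,b))$. Here $D(a,b)=-D(b,a)\in[-1,1]$ has the sign of $z(a)-z(b)$, and*
$$|D(a,b)|\ge|z(a)-z(b)|/\sigma.$$

**Proof:** For A1 the probability is
$$\frac\alpha2\left(\frac{1-z(a)/T}{2}+\frac{1+z(b)/T}{2}\right),$$
so $D(a,b)=(z(a)-z(b))/(2T)$.

For A2, each of the $J$ steps writes the holder or the challenger into cell $K$ with respective probabilities
$$u_a=\frac{\alpha}{2T}\big(E_a\{Z^-\}+E_b\{Z^+\}\big),\qquad u_b=\frac{\alpha}{2T}\big(E_b\{Z^-\}+E_a\{Z^+\}\big).$$
Thus $u_b-u_a=\alpha(z(a)-z(b))/(2T)$, and $u=u_a+u_b\le\alpha H/T$.

Let $D_l$ be the probability that cell $K$ holds the challenger after $l$ steps, minus the probability that it holds the holder. Then $D_0=0$ and $D_{l+1}=(1-u)D_l+u_b-u_a$. The challenger is overwritten by the holder with probability $\alpha(1-D_J)/2$, so
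$$D(a,b)=D_J=(u_b-u_a)\sum_{l=0}^{J-1}(1-u)^l.$$
This is antisymmetric in $a,b$. Since $(1-u)^J\le1/(1+uJ)$, the sum is at least $1/(J^{-1}+u)\ge T/(\alpha(1+H))$. QED

**Lemma 3:** *Put*
$$\beta=\tfrac12(s/2)^d,\qquad g(y)=\exp\{\min(s/2,\ \beta y/\sigma)\}\quad(y\ge0).$$
*In a duel of order $d$, the challenger $b$ replaces the holder $a$ with probability at least $\theta g(y)$ if $z(b)\le z(a)-y$. It does so with probability at most $\theta/g(y)$ if $z(b)\ge z(a)+y$.*

**Proof:** Define
$$P_0(D)=\theta_0(1+D),\qquad P_i(D)=(1-P_{i-1}(-D))^{R_i}.$$
The challenger wins a duel of order $i$ exactly when it survives all $R_i$ repetitions. In a subordinate duel the roles of $a$ and $b$ are interchanged. By lemma 2 and induction, the challenger wins with probability $P_i(D(a,b))$.

Fix $D\in[0,1]$ and let $m_i=\min(s/2,(s/2)^iD/2)$. Since $s\ge2$, we have $m_0=D/2$ and $m_i=(s/2)\min(1,m_{i-1})$. We claim that
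$$P_i(D)\ge\theta_ie^{m_i},\qquad P_i(-D)\le\theta_ie^{-m_i}.\tag{11}$$
For $i=0$, this follows from $1+D\ge e^{D/2}$ and $1-D\le e^{-D/2}$.

Suppose that (11) holds for $i-1$. Write $m=m_{i-1}$ and $v=-\log\theta_i\ge s$. The function $-\log(1-x)$ is increasing and convex, and vanishes at $0$. Therefore
$$-\log P_i(D)\le ve^{-m},\qquad-\log P_i(-D)\ge ve^{m}.$$
Both $v(1-e^{-m})$ and $v(e^m-1)$ are at least $(s/2)\min(1,m)=m_i$. This proves (11). Take $i=d$ and apply lemma 2. QED

**Lemma 4:** *Let $z_j$ be the value of $z$ at the basepoint after $j$ rounds, $0\le j\le N$. Suppose that $P\{z(X)\le c\}\ge p>0$.*

*(i) For $y>0$, with probability at least $1-3(k+2)/(p\,g(y))$,*
$$\max_jz_j\le\max(z_0,c+2y)\quad\text{and}\quad z_N\le c+2y.\tag{12}$$

*(ii) If $|z|\le H$ everywhere and $\log(1/p)\le s/2$, then*
$$E\{(z_j-c)^+\}\le(1-\theta)^jE\{(z_0-c)^+\}+\frac{\sigma(1+\log(1/p))}{\beta}+2He^{-s/2}.$$

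**Proof:** (i) Write $g=g(y)$. Call round $j$ *high* if $z_{j-1}>c+y$, and a *rise* if $z_j>z_{j-1}$. By lemma 3, each round is a rise with conditional probability at most $\theta$. The expected number of rises is therefore at most $N\theta\le k+1$.

A high round ends with $z_j\le c$ with conditional probability at least $p\theta g$. Between any two high rounds that end in this way there is a rise. Hence the expected number of high rounds is at most $(k+2)/(p\theta g)$. We obtain three bounds:

- Some rise exceeds $y$ with probability at most $N\theta/g\le(k+1)/g$.
- Some high round is a rise with probability at most $(k+2)/(pg)$.
- All rounds are high with probability at most $(k+2)/(p\theta gN)\le(k+2)/(pg)$.

Outside these events, a high round does not increase $z$, every other round ends with $z_j\le c+2y$, and at least one round is not high. This gives (12).

(ii) Let $\delta=\sigma\log(1/p)/\beta$, so that $g(\delta)=1/p$. Put $V_j=(z_j-c-\delta)^+$. If $V_{j-1}>0$, then $V_j=0$ with conditional probability at least $p\theta g(\delta)=\theta$. By lemma 3, the conditional expectation of $(V_j-V_{j-1})^+$ is at most $\theta\rho$, where
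$$\rho=\sup_{0\le y\le2H}\frac{y}{g(y)}\le\frac\sigma\beta+2He^{-s/2}.$$
Thus $E\{V_j\}\le(1-\theta)E\{V_{j-1}\}+\theta\rho$, and so $E\{V_j\}\le(1-\theta)^jE\{V_0\}+\rho$. Finally, $V_j\le(z_j-c)^+\le V_j+\delta$. QED

The next two lemmas are needed for the lower bound. For distributions on a finite set, write $\nu\approx_\tau\mu$ if $e^{-\tau}\mu\le\nu\le e^\tau\mu$ pointwise. This relation is preserved by averaging over $\nu$, and by mapping both distributions through the same function.

A random sequence $A_1,\dots,A_l$ has *distortion $\tau$* relative to distributions $\lambda_1,\dots,\lambda_l$ if the conditional distribution of $A_i$ given $A_1,\dots,A_{i-1}$ is always $\approx_\tau\lambda_i$. The *reference distribution* of a function of the sequence is its distribution when the $A_i$ are independent with distributions $\lambda_i$.

**Lemma 5:** *Let $A_1,\dots,A_l$ take values in a monoid with at most $W$ elements, and have distortion $\tau\le1/(48W)$. Let $\chi_i$ be the $\lambda_i$-probability of the noninvertible elements, and put $\Lambda=\sum_i\chi_i$. Then the distribution $\nu$ of $A_l\cdots A_1$ and its reference distribution $\mu$ satisfy*
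$$\nu\approx_{48W\tau(1+\Lambda)}\mu.$$

**Proof:** Assume first that $\Lambda\le2$. Let $\nu_i$ and $\mu_i$ be the actual and reference distributions of $A_i\cdots A_1$, and let $\Lambda_i=\chi_1+\dots+\chi_i$. We show by induction that for every subset $U$ of the monoid,
$$|\nu_i(U)-\mu_i(U)|\le8\tau\,(W-|U|+W\Lambda_i)\,\mu_i(U).\tag{13}$$
For $i=0$ both distributions are concentrated at the identity. Suppose that (13) holds for $i-1$. Since $24W\tau\le1/2$, it implies $\nu_{i-1}\le2\mu_{i-1}$.

Fix $U$ and put $f(x)=\lambda_i\{A:Ax\in U\}$. Writing $\mu(f)$ for $\sum_x\mu(x)f(x)$, we have $\mu_i(U)=\mu_{i-1}(f)$. Given that the preceding product equals $x$, the actual probability that $A_ix\in U$ differs from $f(x)$ by at most
$$(e^\tau-1)\min(f(x),1-f(x))\le4\tau f(x)(1-f(x)).$$
Consequently
$$|\nu_i(U)-\mu_i(U)|\le|\nu_{i-1}(f)-\mu_{i-1}(f)|+8\tau\,\mu_{i-1}(f(1-f)).\tag{14}$$

Apply the induction hypothesis to the sets $U_u=\{f>u\}$ and integrate over $0<u<1$. The first term on the right of (14) is then at most
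$$8\tau\Big[(W+W\Lambda_{i-1})\mu_i(U)-\int_0^1|U_u|\,\mu_{i-1}(U_u)\,du\Big].\tag{15}$$
The integral equals $\sum_{x,y}\mu_{i-1}(x)\min(f(x),f(y))$. For $y\ne x$, bound the minimum below by the product. For $y=x$, write $f=f^2+f(1-f)$. This shows that the integral is at least
$$\mu_i(U)\sum_yf(y)+\mu_{i-1}(f(1-f)).\tag{16}$$
Multiplication by an invertible element permutes the monoid, so
$$\sum_yf(y)\ge(1-\chi_i)|U|\ge|U|-W\chi_i.$$
On substituting (15) and (16) into (14), the terms containing $f(1-f)$ cancel, and (13) follows.

For singletons, (13) gives $|\nu-\mu|\le24W\tau\,\mu$. Since $24W\tau\le1/2$, this implies $\nu\approx_{48W\tau}\mu$.

For general $\Lambda$, divide the indices into consecutive blocks, ending a block as soon as its sum of $\chi_i$ reaches 1. There are at most $1+\Lambda$ blocks, and each has sum at most 2. Apply the first part to each block, conditionally on the past. By the chain rule, the joint distribution of the block products is $\approx_{48W\tau(1+\Lambda)}$ its reference distribution. The same then holds for their product. QED

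A *copy map* of order $h$ is a map $A:\{0,1\}^h\to\{0,1\}^h$ in which each output coordinate is either a specified input coordinate or a constant. These maps form a monoid with $(h+2)^h$ elements.

The *pattern* of $A$ records, for each output coordinate, which input it copies or that it is constant. It does not record the values of the constants. A map that reads all $h$ inputs permutes the coordinates. Hence $A$ is noninvertible exactly when its pattern leaves some input unread.

Fix $p\in(0,1)$ and $n\ge4$. A distribution on copy maps is *neutral* if, given the pattern, each constant coordinate equals 1 with probability $p$. The constants need not be independent.

A *source* of order $h$ and distortion $\tau$ is a sequence $A_1,\dots,A_l$ of copy maps of order $h$ with three properties: $l\le n+1$; the distortion is $\tau$ relative to some neutral distributions; and $A_1$ reads no input. Its *output* is the first coordinate of the constant map $A_l\cdots A_1$. Let $\pi_h(\tau)$ be the supremum, over all such sources, of the probability that the output is 1.

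**Lemma 6:** *(i) For every $\tau\ge0$, $\pi_1(\tau)\le e^{2\tau}p/(1-p)$.*

*(ii) If $h\ge2$, $W\ge(h+2)^h$ and $\tau\le1/(144W)$, then*
$$\pi_h(\tau)\le\pi_{h-1}(1152\,W\tau\log n)+n^{-2}.$$

**Proof:** (i) Put $\bar\pi=e^{2\tau}p/(1-p)$, which we may assume to be less than 1. Let $v_i$ be the probability that $A_i\cdots A_1$ equals 1. Then $v_1\le e^\tau p\le\bar\pi$.

By neutrality, $\lambda_i$ gives probabilities $p\chi_i$ and $(1-p)\chi_i$ to the constant maps 1 and 0. Hence
$$v_i\le v_{i-1}\big(1-e^{-\tau}(1-p)\chi_i\big)+(1-v_{i-1})e^\tau p\chi_i.$$
The right side is affine in $v_{i-1}$, and is at most $\bar\pi$ both at $v_{i-1}=0$ and at $v_{i-1}=\bar\pi$. By induction, $v_i\le\bar\pi$ for all $i$.

(ii) We first write the source as a mixture. Let $\kappa_i$ be the conditional distribution of $A_i$ given its predecessors. Put $\kappa'_i=2\kappa_i-\lambda_i$. For our range of $\tau$ we have $2e^{-\tau}-1\ge e^{-3\tau}$ and $2e^\tau-1\le e^{3\tau}$. Thus $\kappa'_i$ is a distribution and $\kappa'_i\approx_{3\tau}\lambda_i$.

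Declare each index *revealed* independently with probability $1/2$. At each revealed index, independently draw a pattern according to $\lambda_i$. Call these data the *marks*. Now generate the maps in order. At a revealed index use $\lambda_i$ conditioned on the chosen pattern, and at any other index use $\kappa'_i$. Since $\kappa_i=(\lambda_i+\kappa'_i)/2$, this reproduces the original source.

Given the marks, the sequence has distortion $3\tau$ relative to neutral distributions $\lambda'_i$. Here $\lambda'_i$ is the conditioned distribution at a revealed index, and $\lambda'_i=\lambda_i$ elsewhere.

Call an index a *cut* if it is 1, or if it is revealed with a noninvertible pattern. The indices $i\ge2$ are cuts independently with probabilities $\chi_i/2$. For each of the at most $n$ starting indices $i\ge2$, take the shortest interval beginning there whose sum of $\chi$'s exceeds $6\log n$, if there is one. It contains no cut with probability at most $n^{-3}$. So, except with probability $n^{-2}$, every interval without a cut has sum at most $6\log n$. Fix marks with this property.

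Divide the sequence into segments, each running from a cut up to the index before the next cut, or to the end. Let $\Pi_1,\dots,\Pi_R$ be the products over the segments. Within a segment, the $\lambda'_i$-probabilities of noninvertibility add up to at most $1+6\log n$. By lemma 5, the sequence $\Pi_1,\dots,\Pi_R$ has distortion
$$48W\cdot3\tau\cdot(2+6\log n)\le1152\,W\tau\log n\tag{17}$$
relative to the reference distributions determined by the $\lambda'_i$.

The marks determine a coordinate $j_r$ that is not read at the $r$-th cut, and hence not by $\Pi_r$. Put $j_{R+1}=h$. Let $\mathrm{del}_j$ delete coordinate $j$, and let $\mathrm{ins}_j$ insert a zero in position $j$. Define copy maps of order $h-1$ by
$$A'_r=\mathrm{del}_{j_{r+1}}\circ\Pi_r\circ\mathrm{ins}_{j_r}\qquad(1\le r\le R).$$
Since $\Pi_r\circ\mathrm{ins}_{j_r}\circ\mathrm{del}_{j_r}=\Pi_r$, we have
$$A'_R\cdots A'_1=\mathrm{del}_h\circ A_l\cdots A_1\circ\mathrm{ins}_{j_1}.$$
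The output is unchanged because $h\ge2$. The map $A'_1$ reads no input, and the $A'_r$ inherit the distortion bound (17).

It remains to check that the reference distribution of $A'_r$ is neutral. Take the maps of the segment independent with distributions $\lambda'_i$, and condition on all their patterns. This determines the pattern of $A'_r$. The inserted zero is never read, so each constant coordinate of $A'_r$ equals a specified constant coordinate of a specified $A_i$. That coordinate is 1 with conditional probability $p$.

Thus, for the fixed marks, $A'_1,\dots,A'_R$ is a source of order $h-1$ with the same output. Averaging over the marks proves (ii). QED

**Proof of theorem 1:** Write $Q_k$ for the function $z$ of stage $k$. Fix a real $c>q_{\min}$ and $y>0$. By dominated convergence, $Q_k(x)\to Q(x)$ for every $x$. Hence, for all large $k$,
$$P\{Q_k(X)\le c\}\ge p,\qquad\text{where }p=\tfrac12P\{Q(X)<c\}>0.$$
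By (5), $g(y)\ge k^3$ for all large $k$. Lemma 4(i) and the Borel–Cantelli lemma show that, with probability one, (12) holds in all sufficiently late stages.

We need two facts about truncation. For every real $c'$ and all large $k$, uniformly in $x$,
$$Q_k(x)\le c'\quad\text{implies}\quad Q(x)<c'+y\ \text{ and }\ Q_{k+1}(x)\le c'+y.\tag{18}$$
Indeed, if $Q(x)\ge c'+y$, then $Y\ge c'+y+(Y-Q(x))$. Since $Z\ge\min(Y,T_k)$, this gives
$$Q_k(x)\ge c'+y-\omega(T_k-c'-y),$$
which exceeds $c'$ for large $k$ by (3). This proves the first assertion. Using it and $T_{k+1}\ge T_k$, we obtain
$$Q_{k+1}(x)\le Q_k(x)+E_x\{(Y-T_k)^+\}\le c'+\omega(T_k-c'-y),$$
which proves the second.

Every late stage $k$ ends at a basepoint with $Q_k\le c+2y$. By (18), stage $k+1$ starts with $Q_{k+1}\le c+3y$. By (12), all its basepoints satisfy this same bound. A second application of (18) gives $Q(X_n)<c+4y$ throughout that stage.

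Letting $c\downarrow q_{\min}$ and $y\downarrow0$ along sequences, we find $\limsup Q(X_n)\le q_{\min}$ with probability one. Every basepoint is one of countably many draws from $G$, so $Q(X_n)\ge q_{\min}$ for all $n$ with probability one. This proves the first claim.

Given the past, $X'_n=X_{n-1}$ with probability at least $1-\alpha$, and $\alpha\to0$. Hence $Q(X'_n)\to q_{\min}$ in probability. For bounded $Q$ we have $|M_n-Q(X_{n-1})|\le2\alpha\sup|Q|$. The remaining claims follow from this and bounded convergence. QED

**Proof of theorem 2:** Let $\eta_k=\sup_x|z(x)-Q(x)|$ in stage $k$. In case (i), $\eta_k=0$, $\sigma=2$, and we take $H=1$. In case (ii), $\eta_k\le Le^{-(t-1)s}$, and we take $H=L^{1/t}$.

With $c=q_p+\eta_k$ we have $P\{z(X)\le c\}\ge p$ and
$$(z-c)^+\le(Q-q_p)^+\le(z-c)^++2\eta_k.$$
Let $r_j$ be the expectation of $(Q-q_p)^+$ at the basepoint after $j$ rounds of stage $k$. If $\log(1/p)\le k/(16K)$, lemma 4(ii) gives
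$$r_j\le(1-\theta)^jr_0+\gamma_k,\qquad\gamma_k=\frac{\sigma(1+\log(1/p))}{\beta}+2He^{-s/2}+2\eta_k.\tag{19}$$
Since $p\le1/4$ and $\beta=\frac12(k/16K)^d$, we have $\gamma_k\le C'\log(1/p)/k^d$. The constant $C'$ depends only on the parameters named in the theorem.

Let $n$ lie in stage $k+1$. For large $n$ we have $k\ge\max(16K,\log n)$, so (19) applies in both stages $k$ and $k+1$ when $p\ge n^{-1/(16K)}$. In stage $k$, use $r_0\le2H$ and $(1-\theta)^N\le e^{-k}$. In stage $k+1$, note that $X_n$ is the basepoint after a nonrandom number of rounds. We obtain
$$E\{(Q(X_n)-q_p)^+\}\le2He^{-k}+\gamma_k+\gamma_{k+1}\le C\,\frac{\log(1/p)}{(\log n)^d}.$$
This is (6) for $d=K-1$ and (7) for $d=K-2$. QED

**Proof of theorem 3:** The hypotheses imply $\varepsilon\le1/2$, so the environment is well defined. By conditioning on the private random numbers, we may assume that the rules of the automaton are deterministic.

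Give a point type 1 if it lies in $[0,p]$, and type 0 otherwise. Let $A_1$ be the constant map whose value is the vector of initial types. Step $i$ acts on the vector of types by a copy map $A_{i+1}$. Its pattern is determined by $Y_i$, and its constants are the types of the new draws. The type of $X_n$ is the first coordinate of $A_{n+1}\cdots A_1$.

Let $\lambda_1$ be the distribution of $A_1$. Let $\lambda_{i+1}$ be the distribution that $A_{i+1}$ would have if $Y_i$ were a fair sign. New draws are independent of $Y_i$ and have type 1 with probability $p$, so all these distributions are neutral.

Given the past, each value of $Y_i$ has probability between $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$. Since $e^{-2\varepsilon}\le1-\varepsilon$ and $1+\varepsilon\le e^{2\varepsilon}$, the maps form a source of order $K$ and distortion $2\varepsilon$.

Put $W=(K+2)^K$ and $\tau_j=2\varepsilon(C_K\log n)^j$. By (8), $\tau_{K-1}=\frac18\log(1/p)$. For $0\le j\le K-2$, the condition $p\ge1/n$ gives
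$$\tau_j\le\frac{1}{8C_K}\le\frac1{144W}.$$
We may therefore apply lemma 6(ii) $K-1$ times, followed by lemma 6(i):
$$P\{X_n\in[0,p]\}\le\pi_1(\tau_{K-1})+\frac{K-1}{n^2}\le\frac{p^{3/4}}{1-p}+\frac{K-1}{n^2}\le\frac12+\frac14.$$
On the complementary event, $Q(X_n)=\varepsilon=q_p+2\varepsilon$. QED
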